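\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsfonts,a4wide}

\newtheorem{thm}{Theorem}
\newtheorem{pr}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}

\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\eps{\epsilon}
\def\F{\overline F}
\def\bmix{\beta_{\rm mix}}

\begin{document}

\title[Eventually independent extremes]{When are the extremes of a random difference equation eventually those of an independent sequence?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $(R_n)$ be the stationary solution of $R_n=M_nR_{n-1}+q$, where $q>0$ and $(M_n)$ are iid copies of a non--degenerate variable $M$, $0<M\le1$, with right endpoint $1$. We ask when $(R_n)$ can be coupled with an iid sequence so that, almost surely, the two have the same partial maxima from some time on. If the law of $M$ is non--singular, this is possible if and only if $\E H(q/(1-M))<\infty$, where $H(x)=-\ln\P(R_0>x)$. For singular laws the same criterion decides whether the maxima can be made to occur at the same places, with values that differ by a superpolynomially small amount. Under a doubling condition on $\ln\P(M>1-\delta)$ the criterion says that $1/(1-M)$ belongs to $L\log L$. For $\operatorname{Beta}(\alpha,\beta)$ multipliers it reads $\beta>1$, while the maxima observed only at perfect squares can be matched with those of iid copies of $R_0$ if and only if $\beta>1/2$.
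\end{abstract}

\maketitle

\section{Introduction}

We consider the random difference equation
\begin{equation}\label{rde}
R_n=M_nR_{n-1}+q,\quad n\ge1,
\end{equation}
where $q>0$ is a constant and $(M_n)$ are iid copies of a non--negative random variable $M$, independent of $R_0$. If $\E\ln M<0$, then $(R_n)$ converges in distribution to the perpetuity
\begin{equation}\label{perp}
R=q(1+M_1+M_1M_2+\dots);
\end{equation}
see \cite{kesten,vervaat}. If $\P(M>1)>0$, the tail of $R$ is heavy. Under Kesten's conditions the large values of $(R_n)$ then come in clusters, which were described by de~Haan, Resnick, Rootz\'en and de~Vries \cite{dhrrdv}.

If $M\le1$, the tail is light \cite{gg}. Its logarithm was studied in \cite{hw,h10,kol}. Precise asymptotics are available for $\operatorname{Beta}(\alpha,1)$ multipliers, which give the Vervaat perpetuities and, for $\alpha=1$, the Dickman distribution; see \cite{ii} and the references there. An almost sure upper envelope for the recursion with an unbounded light--tailed additive term was found in \cite{lbk}.

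The extremes of \eqref{rde} with $M\le1$ were taken up by Hitczenko \cite{h11}, who considered their convergence to the Gumbel law and identified the extremal index as $1-\P(M=1)$. He concluded that, in the absence of an atom at $1$, the extremes behave just as they would if the $R_n$'s were independent. That conclusion concerns the law of the maximum at one large time. Here we ask whether it is true of the whole path. Can $(R_n)$ and an iid sequence be put on one probability space so that their largest terms are \emph{the same} from some time on?

The answer depends on the fixed point $Z=q/(1-M)$ of the map $x\mapsto Mx+q$. We give a necessary and sufficient condition which requires no regularity of the tail of $Z$. Under a doubling assumption it becomes $\E Z\ln^+Z<\infty$. Every Vervaat perpetuity violates this, although its extremal index is $1$. So do some multipliers for which $Z$ has all exponential moments but an irregular tail. For Beta multipliers we also locate a second threshold, below which the dependence is visible even in the maxima at times $4^j$.

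Couplings of this kind go back to Haiman and his coauthors. They treated $m$--dependent sequences \cite{hai,hmnp}, Gaussian sequences \cite{hp} and certain Markov sequences \cite{hkp}, and gave sufficient conditions for matching the records or a fixed number of upper order statistics. We do not know of an earlier necessary and sufficient condition, or of any such result for \eqref{rde}. Proposition~\ref{general} below, which may be of separate interest, applies to general mixing sequences and to a growing number of order statistics. Its main hypothesis is a summable relative of Leadbetter's condition $D'$ (see \cite[Section~3.4]{llr}), and for \eqref{rde} and a fixed number of order statistics that hypothesis turns out to be necessary. We use no norming constants and do not rely on the limit theorem of \cite{h11}.

\section{Almost sure extremal behavior}

Our standing assumptions are those of \cite{h11}:
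\begin{equation}\label{ass}
0<M\le1\ \mbox{ a.s.},\qquad M\mbox{ is non--degenerate},\qquad \sup\{x:\ \P(M>x)>0\}=1.
\end{equation}
Then $R$ is unbounded and its distribution function $F$ is continuous \cite[Theorem~1.3]{air}. We take $R_0$ with law $F$, so that $(R_n)$ is stationary. The \emph{associated independent sequence} $(\hat R_n)$ consists of iid variables with law $F$. We write $Y_n^*=\max_{1\le i\le n}Y_i$ and
\[
\F=1-F,\qquad H=-\ln\F,\qquad Z=\frac q{1-M},\qquad p_\delta=\P(M>1-\delta),
\]
with $Z=H(Z)=\infty$ if $M=1$. A law is \emph{non--singular} if it has a non--zero absolutely continuous component.

We say that two sequences $(X_n)$ and $(Y_n)$ \emph{agree to depth} $(k_n)$ if, for all large $n$, the $k_n$ largest of $X_1,\dots,X_n$ and the $k_n$ largest of $Y_1,\dots,Y_n$ occur at the same places and in the same order. Ties are broken in favor of the earlier term. The agreement is \emph{close} if for all large $n$ the values at these places differ by at most $\exp(-n^{1/9})$, and \emph{exact} if they are equal.

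\begin{thm}\label{t1}
Assume \eqref{ass}.
\begin{itemize}
\item[(a)] If
\begin{equation}\label{crit}
\E H(Z)<\infty,
\end{equation}
then $(R_n)$ and $(\hat R_n)$ can be coupled so that almost surely they agree closely to every fixed depth. If the law of $M$ is also non--singular, the agreement can be made exact, and then $R_n^*=\hat R_n^*$ for all large $n$.
\item[(b)] If \eqref{crit} fails, then almost surely $R_{n+1}>R_n>R^*_{n-1}$ infinitely often. Under any coupling with any iid sequence $(Y_n)$, agreement to depth $1$ has probability zero, and so has the event that $R_n^*=Y_n^*$ for all large $n$.
\end{itemize}
\end{thm}

The next result makes \eqref{crit} explicit and shows how deep the agreement goes.

\begin{thm}\label{t2}
Assume \eqref{ass}, let $\gamma\ge0$ and $k_n=\lceil(\ln n)^\gamma\rceil$, and consider the condition
\begin{equation}\label{llogl}
\E\left(\frac1{1-M}\ln\frac1{1-M}\right)^{1+\gamma}<\infty.
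\end{equation}
\begin{itemize}
\item[(a)] If \eqref{llogl} holds and
\begin{equation}\label{doub}
\ln p_{\delta/2}=O(|\ln p_\delta|)\quad\mbox{as }\delta\to0,
\end{equation}
then the conclusions of Theorem~\ref{t1}(a) hold with depth $(k_n)$.
\item[(b)] If \eqref{llogl} fails, then under any coupling with any iid sequence, agreement to depth $(k_n)$ has probability zero.
\end{itemize}
\end{thm}

The obstruction in Theorem~\ref{t1}(b) lasts for a single step, so one may hope to avoid it by looking at the maxima less often. This helps up to a point.

\begin{thm}\label{t3}
Assume \eqref{ass}, and suppose that on some interval $(m_0,1]$ the law of $M$ has a density lying between two positive multiples of $(1-m)^{\beta-1}$, where $\beta>0$.
\begin{itemize}
\item[(a)] If $\beta>1/2$, there is a coupling under which almost surely $R^*_{n^2}=\hat R^*_{n^2}$ for all large $n$.
\item[(b)] If $\beta\le1/2$, then under every coupling almost surely $R^*_{4^j}\ne\hat R^*_{4^j}$ for infinitely many $j$.
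\end{itemize}
\end{thm}

\section{Proof of Theorems~\ref{t1} and~\ref{t2}}

By scaling we may take $q=1$. We put
\[
Z_n=\frac1{1-M_n},\qquad \psi(x)=\P(Z>x),\qquad \ell=-\ln\psi,\qquad \mu=\E M<1,
\]
and $\Pi_n=M_1\cdots M_n$, $\Pi_0=1$. We write $\P_y$ for the law of the chain started at $y$. The letters $c,C$ denote positive constants which may change from line to line. The role of $Z$ comes from the identity
\begin{equation}\label{step}
R_{n+1}-R_n=1-R_n/Z_{n+1},
\end{equation}
which shows that the chain moves up exactly when $Z_{n+1}>R_n$. Since $F$ is continuous and $R_j$, $j>i$, is an independent affine function of $R_i$ other than the identity, the sequence $(R_n)$ almost surely has no ties.

The proof has four steps, each treated in its own subsection:
\begin{itemize}
\item[(i)] we construct the coupling for any stationary sequence in which a high value is rarely followed soon by another;
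\item[(ii)] we show that for $(R_n)$ only the very next term matters;
\item[(iii)] we estimate the joint tail of two consecutive terms by means of $H(Z)$;
\item[(iv)] for the converse, we produce infinitely many pairs of consecutive records.
\end{itemize}

\subsection{Coupling with the associated independent sequence}

In this subsection $(X_n)$ is any stationary sequence with a continuous distribution function $F$, and $U_n=\F(X_n)$. Thus the $U_n$ are uniform, and large $X_n$ correspond to small $U_n$. Let
\[
d_j=\P\Big(\min_{1\le i\le2^{2j/3}}U_i\le2^{-j}\ \Big|\ U_0\le2^{-j}\Big).
\]
We use the \emph{blocks}
\[
B_b=\{n:\ b^2+\lceil\sqrt b\,\rceil<n\le(b+1)^2\},\qquad b\ge1,
\]
so that $|B_b|\le2b$. The remaining positive integers form the \emph{gaps}. Our mixing hypothesis is that there are independent vectors $(X_n')_{n\in B_b}$, $b\ge1$, each distributed as $(X_n)_{n\in B_b}$, such that $U_n'=\F(X_n')$ almost surely satisfy
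\begin{equation}\label{B}
|U_n-U_n'|\le n^{-10}\quad\mbox{for all large $n$ in the blocks}.
\end{equation}

Let $\bmix(m)$ denote the coefficients of absolute regularity of $(X_n)$. Berbee's lemma \cite{berbee} provides independent copies of the blocks, the $b$th of which differs from the original with probability at most $\bmix(\lceil\sqrt b\,\rceil)$. Hence, if $\sum_mm\bmix(m)<\infty$, then \eqref{B} holds with $X_n'=X_n$ for all large $n$ in the blocks.

\begin{pr}\label{general}
Let $\gamma\ge0$. Assume \eqref{B} and
\begin{equation}\label{D}
\sum_{j\ge1}j^\gamma d_j<\infty.
\end{equation}
Then, on an extension of the probability space, there is an iid sequence $(\hat X_n)$ with law $F$ for which the following holds almost surely. For every integer $a\ge1$ the sequences $(X_n)$ and $(\hat X_n)$ agree to depth $\lceil a(\ln n)^\gamma\rceil$, and for large $n$ each place $i$ involved at time $n$ lies in a block and satisfies $i>\sqrt n$ and $\hat X_i=X_i'$.

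In particular, if \eqref{D} holds and $\sum_mm\bmix(m)<\infty$, the agreement can be made exact.
\end{pr}

\begin{proof}
As in Haiman's method, the level at which we couple is determined by the past. We begin with one block and a fixed level.

Let $V=(V_1,\dots,V_r)$ have uniform marginals, let $rt\le1$, and let $N$ be the number of $i$ with $V_i<t$. Write $V\wedge t$ for the coordinatewise minimum. Let $\nu$ be the law of a vector which equals $(t,\dots,t)$ with probability $1-rt$, and otherwise has one uniformly chosen coordinate replaced by a uniform point of $(0,t)$. The law of $V\wedge t$ gives mass at least $1-rt$ to $(t,\dots,t)$. On $\{N=1\}$ it is dominated by $\nu$ and has mass $rt-\E(N;N\ge2)$. Its total variation distance from $\nu$ is therefore $\E(N;N\ge2)$.

For independent coordinates this is at most $r^2t^2$. For $V=(U_1,\dots,U_r)$, $t=2^{-j}$ and $r\le t^{-2/3}$, it is at most $2\E(N-1)^+\le2rtd_j$, since $(N-1)^+$ counts the values below $t$ that are followed by another one. Thus $(U_1,\dots,U_r)$ can be coupled with an iid uniform vector so that their truncations at $t$ differ with probability at most
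\begin{equation}\label{oneblock}
2rtd_j+r^2t^2,\qquad t=2^{-j},\quad r\le t^{-2/3}.
\end{equation}
For other pairs $(r,t)$ we use the independent coupling.

Let $\kappa_b=\min\{b^2,\lceil a_b(\ln eb)^\gamma\rceil\}$, where $a_b\ge1$ will be chosen shortly. We define $(\hat U_n)$ recursively, using fresh uniform variables in the gaps. Once $\hat U_1,\dots,\hat U_{b^2}$ are defined, let $T_b$ be the $\kappa_b$th smallest of them, rounded up to a power of $1/2$. Given $(U'_n)_{n\in B_b}$, draw $(\hat U_n)_{n\in B_b}$ according to the above coupling with $t=T_b$. The vector $(U_n')_{n\in B_b}$ is independent of everything used earlier, so $(\hat U_n)$ is an iid uniform sequence. Let $E_b$ be the event that the truncations at $T_b$ differ on $B_b$. By \eqref{oneblock}, for $b\ge64$,
\begin{equation}\label{fail}
\P(E_b)\le\P(T_b>b^{-7/4})+4b^{-3/2}+4b\sum_{j\ge0}2^{-j}d_j\P(T_b=2^{-j}).
\end{equation}

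Suppose first that $a_b=a$ is constant. If $T_b\ge t$, then fewer than $\kappa_b$ of $b^2$ independent uniforms lie below $t/2$. By Chernoff's bound,
\[
\P(T_b\ge t)\le e^{-b^2t/16}\quad\mbox{whenever }b^2t\ge4\kappa_b.
\]
This makes the first term in \eqref{fail} summable. The $b$ with $b^2t<4\kappa_b$ satisfy $b^2\le C_at^{-1}\ln^\gamma(e/t)$, and so
\[
\sum_bb\,\P(T_b\ge2^{-j})\le C_a2^j(1+j)^\gamma.
\]
By \eqref{D}, the right--hand side of \eqref{fail} is summable. It depends only on $b$ and $a_b$, so it remains summable if $a_b\to\infty$ slowly enough. We fix such a choice. Almost surely only finitely many $E_b$ occur.

Now fix $a$, and put $k=k(n)=\lceil a(\ln n)^\gamma\rceil+1$ and $s_n=(\ln n)^{\gamma+2}/n$. By the Borel--Cantelli lemma, almost surely for all large $n$:
\begin{itemize}
\item at least $k$ of $\hat U_1,\dots,\hat U_n$ are below $s_n$;
\item any two of $\hat U_1,\dots,\hat U_n$ differ by more than $n^{-4}$;
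\item $U_n\wedge\hat U_n>n^{-3/2}$, and $U_n\wedge\hat U_n>s_n$ if $n$ lies in a gap.
\end{itemize}
Let $n$ be large and let $\theta<s_n$ be the $k$th smallest of $\hat U_1,\dots,\hat U_n$. If $i\le\sqrt n$, or if $i\le n$ lies in a gap, the third property gives $U_i\wedge\hat U_i>\theta$. If a block $B_b$ meets $(\sqrt n,n]$, then $b^2<n$, and $\kappa_b\ge k$ because $a_b\to\infty$. Hence $T_b\ge\theta$, and $U_i'\wedge\theta=\hat U_i\wedge\theta$ on $B_b$. Together with \eqref{B} this gives
\[
|U_i\wedge\theta-\hat U_i\wedge\theta|\le n^{-5},\qquad i\le n.
\]
By the second property, the $k-1$ smallest terms of the two sequences occur at the same places and in the same order. These places exceed $\sqrt n$, lie in blocks, and satisfy $\hat U_i=U_i'$. It remains to put $\hat X_n=F^{-1}(1-\hat U_n)$ and to recall that $F^{-1}(F(X_i'))=X_i'$ a.s.
\end{proof}

\subsection{Mixing and returns to a high level}

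We return to $(R_n)$. The first lemma combines the monotonicity argument of \cite{df} with a weighted drift estimate as in \cite{hm}. We include the proof because $M$ may be discrete.

\begin{lem}\label{mix}
There is $\rho<1$ such that
\[
\sup_x|\P_y(R_n>x)-\F(x)|\le C(1+y)\rho^n,\qquad y\ge0,\ n\ge0.
\]
If the law of $M$ is non--singular, the same bound holds in total variation, and consequently $\bmix(n)\le C\rho^n$.
\end{lem}

\begin{proof}
We have
\begin{equation}\label{drift}
\E_yR_n\le\mu^ny+\E R.
\end{equation}
Run two copies $X,X'$ of the chain from $y,y'$, independently and in rounds of $L$ steps. Call a round successful if it ends with $X\le X'$. After the first success use common multipliers, which preserves the order.

Let $s=X+X'$ and $K=4\E R/(1-\mu)$. Choose $m_1<m_2<1$ with $\P(M\le m_1)>0$, and $L$ so large that
\[
Km_1^L+\frac1{1-m_1}\le\frac{1-m_2^L}{1-m_2}.
\]
A round that starts with $s\le K$ then succeeds with probability at least
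\[
\delta=\big(\P(M\le m_1)\P(M\ge m_2)\big)^L>0.
\]
Put $W=1+\eta s$ with $\eta=\delta/(4\E R)$. By \eqref{drift}, the expectation of $W$ at the end of a round, restricted to failure, is at most $1-\delta/2+\eta\mu s$ if $s\le K$, and at most $1+\eta s(1+\mu)/2$ if $s>K$. In both cases it is at most $\rho_0W$ for a fixed $\rho_0<1$. So the first $j$ rounds all fail with probability at most $\rho_0^j(1+\eta(y+y'))$, and
\[
\P_y(R_n>x)\le\P_{y'}(R_n>x)+C(1+y+y')\rho^n.
\]
Exchanging $y$ and $y'$ and integrating $y'$ against $F$ gives the first assertion.

In the non--singular case call a round successful if it ends with $X=X'$. By the continuity of translations in $L^1$, applied to the absolutely continuous part of the law of $\ln M$, there are $\eps,\delta>0$ such that two copies with $|\ln X-\ln X'|\le\eps$ can be made to meet in one step with probability $2\delta$. Use common multipliers for the first $L-1$ steps of a round. If it starts with $s\le K$, then after these steps $\E|\ln X-\ln X'|\le K\mu^{L-1}\le\eps/2$ for large $L$. The round thus succeeds with probability at least $\delta$, and the rest of the argument is unchanged.
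\end{proof}

We can now verify \eqref{B}. For each $b$, restart the recursion at time $b^2$ from an independent copy of $R$, and run it with the original multipliers up to time $(b+1)^2$. This gives independent vectors $(R_n')_{n\in B_b}$ with the required laws. Let $m=n-b^2\ge\sqrt b$. Then $\E|R_n-R_n'|\le2\mu^m\E R$. Given the two values $y,y'$ at time $b^2$, the difference $U_n-U_n'$ has a fixed sign. The conditional mean of its absolute value is therefore
\[
|\E_y\F(R_m)-\E_{y'}\F(R_m)|\le C(1+y+y')\rho^m.
\]
By the Borel--Cantelli lemma, almost surely
\begin{equation}\label{close}
|R_n-R_n'|+|U_n-U_n'|\le\exp(-cn^{1/4})\quad\mbox{for all large $n$ in the blocks}.
\end{equation}

Next we collect what we need about the tail. The bounds \eqref{twosided} are versions of those in \cite{gg,h10}.

\begin{lem}\label{tail}
For $x,y\ge0$,
\begin{equation}\label{nbu}
\F(x+y)\le\F(x)\F(y).
\end{equation}
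In particular, $\F(x)\le Ce^{-cx}$ and $\E(R\mid R>x)\le x+\E R$. Moreover, for $x\ge1$,
\begin{equation}\label{twosided}
H(x)\le2x\,\ell(2x),\qquad H(2x)\ge x\big(\tfrac12\ell(x)-\ln2\big).
\end{equation}
\end{lem}

\begin{proof}
Let $\tau$ be the first $n$ with $\Pi_0+\dots+\Pi_n>x$. On $\{\tau<\infty\}=\{R>x\}$ we have $R\le x+\Pi_\tau R'\le x+R'$, where $R'$ is a copy of $R$ independent of the past at time $\tau$. This proves \eqref{nbu}.

If $Z_i>2x$ for all $i\le\lfloor2x\rfloor$, then $R\ge2x(1-e^{-1})>x$, which gives the first bound in \eqref{twosided}. For the second we may assume that $p=\psi(x)<1$. Replace $M_i$ by $1$ if $Z_i>x$ and by $m=1-1/x$ otherwise. This gives $R\le x+\sum_{k\ge0}m^kG_k$, with iid $G_k$ such that $\P(G_k\ge j)=p^j$. For $e^s=p^{-1/2}$ we have $\E e^{sG_k}=1+\sqrt p\le2$, so $\E e^{sm^kG_k}\le2^{m^k}$ by Jensen's inequality. Hence $\F(2x)\le e^{-sx}2^x=(2\sqrt p)^x$.
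\end{proof}

\begin{lem}\label{return}
For $x\ge2$ and $r\ge1$,
\begin{gather}
\P(R_0>x,\ R_r^*>x)\le C\P(R_0\wedge R_1>x)+r\F(x)^2,\label{ret}\\
\operatorname{Var}\#\{1\le i\le r:\ R_i>x\}\le Cr\F(x).\label{var}
\end{gather}
\end{lem}

\begin{proof}
Let $\phi(v)=\mathbf1\{v\le x\}\P(Mv+1>x)$. This function vanishes outside $(x-1,x]$ and increases on that interval to $\psi(x)$, so its total variation is $2\psi(x)$. Also $\E\phi(R)\le\F(x)$. For $y\le x$, counting upcrossings of $x$ gives
\[
\P_y(R_r^*>x)\le\sum_{j=0}^{r-1}\E_y\phi(R_j).
\]
Put $J(x)=\lceil\ln(1+x)/\ln(1/\rho)\rceil$. For $j\le J(x)$, Markov's inequality and \eqref{drift} bound the $j$th term by $\psi(x)(\mu^jx+\E R)/(x-1)$. For $j>J(x)$, Lemma~\ref{mix} and integration by parts bound it by $\F(x)+C\psi(x)(1+x)\rho^j$. Summing, we get
\[
\P_y(R_r^*>x)\le C\psi(x)+r\F(x),\qquad y\le x.
\]
Since $R_0>x$ and $Z_1>x$ imply $R_1>x$, we also have
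\begin{equation}\label{pair}
\psi(x)\F(x)\le\P(R_0\wedge R_1>x).
\end{equation}
The Markov property at time $1$ now yields \eqref{ret}.

Splitting the sum at $J(y)$ in the same way, we find for $y>x$ that
\[
\sum_{j\ge1}\big(\P_y(R_j>x)-\F(x)\big)^+\le C(1+y/x).
\]
By Lemma~\ref{tail}, the integral of the right--hand side against $dF(y)$ over $(x,\infty)$ is at most $C\F(x)$. This bounds the sum of the covariances and proves \eqref{var}.
\end{proof}

Let $\Lambda=H(R_0\wedge R_1)$. Using \eqref{ret} with $\F(x)=2^{-j}$, we get $d_j\le C2^j\P(e^\Lambda\ge2^j)+2^{-j/3}$ for large $j$. So \eqref{D} follows from
\begin{equation}\label{goal}
\E\,e^\Lambda(1+\Lambda)^\gamma<\infty.
\end{equation}
By Proposition~\ref{general}, together with \eqref{close} in general and Lemma~\ref{mix} in the non--singular case, parts (a) of Theorems~\ref{t1} and~\ref{t2} are reduced to \eqref{goal}.

\subsection{Two consecutive terms}

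We first note that for $\gamma\ge0$
\begin{equation}\label{impl}
\E H(Z)^{1+\gamma}<\infty\quad\Longrightarrow\quad H(x)\ge cx\ln x\mbox{ for large $x$, and \eqref{llogl} holds}.
\end{equation}
Indeed, the hypothesis forces $Z<\infty$ a.s., so that $\ell(x)\to\infty$, and \eqref{twosided} gives $H(x)\ge cx\ell(x/2)$ for large $x$. Therefore $\E Z<\infty$, whence $\ell(x)\ge\ln x-C$, and both conclusions follow.

In the rest of this subsection $\P(M=1)=0$, as is the case under \eqref{crit} or \eqref{llogl}. Given $Z_1=z$ we have $R_1=f(R_0)$, where $f(x)=z+(1-1/z)(x-z)$. Hence
\[
A(z):=\E(e^\Lambda\mid Z_1=z)=\int\frac{dF(x)}{\F(x\wedge f(x))}.
\]
The range $x\le z$, where the chain moves up, contributes exactly $H(z)$. We have to show that the downward moves do not contribute much more.

Let $0<\eps\le1$ and split the integral into three parts. The range $x\le z+\eps$ contributes at most $H(z+\eps)$.

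For $v>z$, the interval $(f(v),v]$ contributes at most $1$, because its mass is at most $\F(f(v))$ and the integrand on it is at most $1/\F(f(v))$. The range $(z+\eps,3z]$ is covered by $\lceil z\ln(2z/\eps)\rceil$ such intervals.

Finally, for $v=3z+i$ with $i\ge1$, the interval $(v-1,v]$ contributes by \eqref{nbu} at most
\begin{equation}\label{far}
\frac{\F(v-1)}{\F(f(v))}\le\F(v-1-f(v))=\F(1+i/z),
\end{equation}
and the sum of these terms is at most $z\E R$. Altogether,
\begin{equation}\label{A}
A(z)\le H(z+\eps)+z\ln(2z/\eps)+z\E R+1.
\end{equation}

Without regularity, $H(z+1)$ cannot be bounded in terms of $H(z)$. The next lemma finds an $\eps$ which controls the first two terms of \eqref{A} simultaneously.

\begin{lem}\label{key}
If $\P(M=1)=0$, then for every large $z$ there is $\eps\in(0,1]$ such that
\[
H(z+\eps)\le3H(z)\quad\mbox{and}\quad z\ln(1/\eps)\le C(H(z)+z\ln z).
\]
Moreover, $\ell(z)\le2H(z)$ for large $z$.
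\end{lem}

\begin{proof}
Put $h=H(z)$, $N=\lceil2h\rceil$, $\eta=e^{-4N/z}$ and $w=z+\eta$. Let $L$ be a fixed integer multiple of $N$ with $\mu^L\le e^{-3N}$. Since $\Pi_{i-1}-\Pi_i=\Pi_{i-1}/Z_i$, the series \eqref{perp} satisfies
\[
R\le w-\sum_{i=1}^L\Pi_{i-1}\Big(\frac w{Z_i}-1\Big)+\Pi_LR',
\]
where $R'$ is a copy of $R$ independent of $\Pi_L$.

Suppose that $Z_i\le w$ for all $i\le L$, so that all terms of the sum are non--negative, and that $Z_i\le z/3$ for some $i\le N$. For the first such $i$ we have $w/Z_i-1\ge2$ and, if $z$ is large, $\Pi_{i-1}\ge(1-3/z)^N\ge\eta$. Then $R\le z-\eta+\Pi_LR'$. It follows that
\[
e^{-h}=\P(R>z)\le L\psi(w)+\psi(z/3)^N+\mu^L\E R/\eta.
\]
For large $z$, each of the last two terms is at most $e^{-2h}$, and $L=O(h)$. Therefore $\psi(w)\ge e^{-2h}$, which proves the last assertion.

If $R_0>z$ and $Z_1>w$, then $R_1>(1-1/w)z+1=z+\eta/w$. Thus $H(z+\eta/w)\le3h$, and $\eps=\eta/w$ has the required properties, since $z\ln(1/\eps)=4N+z\ln w$.
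\end{proof}

By \eqref{A} and Lemma~\ref{key}, with $\eps=1$ for bounded $z$,
\[
A(z)\le C(1+H(z)+z\ln z),\qquad z>1.
\]
In view of \eqref{impl}, condition \eqref{crit} implies $\E e^\Lambda=\E A(Z)<\infty$. This is \eqref{goal} with $\gamma=0$, and Theorem~\ref{t1}(a) is proved.

Now assume \eqref{llogl} and \eqref{doub}. The latter says that $\ell(2x)\le C\ell(x)$ for large $x$. So \eqref{twosided} gives $H(x)\asymp x\ell(x)$, and consequently
\begin{equation}\label{poly}
1+H(uz)\le Cu^C(1+H(z)),\qquad u,z\ge1.
\end{equation}
With $s=1+\gamma$,
\[
\E H(Z)^s\le C+C\sum_{j\ge1}2^{js}\ell(2^j)^se^{-\ell(2^j)}.
\]
The terms with $\ell(2^j)\le4sj$ are at most $C(j2^j)^s\psi(2^j)$, which is summable by \eqref{llogl}. The others are at most $C2^{js}e^{-2sj}$. Hence $\E H(Z)^{1+\gamma}<\infty$.

We repeat the proof of \eqref{A} with $\eps=1$ and with the additional weight $(1+H(x))^\gamma$. By \eqref{poly}, this weight is at most $C(1+H(z))^\gamma$ for $x\le3z$, and at most $C(3+i/z)^C(1+H(z))^\gamma$ on the interval in \eqref{far}. Since $\F$ decays exponentially, $\sum_i(3+i/z)^C\F(1+i/z)\le Cz$. We obtain
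\[
\E\,e^\Lambda(1+\Lambda)^\gamma\le C\,\E\,(1+H(Z))^\gamma(1+H(Z)+Z\ln Z),
\]
which is finite by \eqref{impl}. This proves Theorem~\ref{t2}(a).

\subsection{Consecutive records}

Let $k_n=\lceil(\ln n)^\gamma\rceil$. Call $n\ge2$ an \emph{entry time} of a sequence if its $n$th term is among the $k_n$ largest of the first $n$ terms. For $\gamma=0$ these are the record times.

\begin{pr}\label{conv}
If $\E H(Z)^{1+\gamma}=\infty$, then almost surely there are infinitely many $n$ such that both $n$ and $n+1$ are entry times of $(R_n)$.
\end{pr}

\begin{proof}
If $n$ is an entry time and $Z_{n+1}>R_n$, then $n+1$ is an entry time by \eqref{step}. By L\'evy's conditional Borel--Cantelli lemma, it suffices to show that almost surely
\[
\Sigma:=\sum_{n\text{ entry time}}\psi(R_n)=\infty.
\]
Fix an integer $K\ge2$ and let $n_j=K^{2j}$. For large $j$, write $k=k_{n_j}$ and choose $x_j,y_j$ with
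\[
\F(x_j)=\frac k{Kn_j},\qquad \F(y_j)=n_{j+1}^{-2}.
\]
Let $A_j$ be the event that fewer than $k/2$ of the first $n_j$ terms exceed $x_j$, that at least $k$ of the first $n_{j+1}$ terms exceed $x_j$, and that $R^*_{n_{j+1}}\le y_j$. The two counts have means $k/K$ and $Kk$. By Markov's inequality, Chebyshev's inequality with \eqref{var}, and a union bound, $\P(A_j)\ge1-C/K$, where $C$ does not depend on $K$.

On $A_j$, more than half of the $k$ largest terms at time $n_{j+1}$ occur after $n_j$, and their places are entry times. Thus $2\Sigma\ge\sum_jw_j\mathbf1_{A_j}$, where
\[
w_j=k_{n_j}\psi(y_j)\ge j^\gamma\,\P\big(H(Z)>4(j+1)\ln K\big).
\]
By assumption $\sum_jw_j=\infty$. For any $L$ we have $\sum_jw_j\P(A_j,\ \Sigma\le L)\le2L$, so $\liminf_j\P(A_j,\ \Sigma\le L)=0$. This gives $\P(\Sigma\le L)\le C/K$, and $K$ and $L$ are arbitrary.
\end{proof}

In an iid sequence with ties broken at random, the relative ranks of the successive terms are independent and uniform. Breaking ties in favor of earlier terms can only remove entry times. So $n$ and $n+1$ are both entry times with probability at most $k_nk_{n+1}/n^2$, and almost surely this happens only finitely often.

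Two sequences that agree to depth $(k_n)$ eventually have the same entry times. Two sequences whose partial maxima eventually coincide eventually have the same record times. Hence Proposition~\ref{conv} with $\gamma=0$ gives Theorem~\ref{t1}(b), and together with \eqref{impl} it gives Theorem~\ref{t2}(b).

\section{Proof of Theorem~\ref{t3}}

Again $q=1$. Here $\psi(x)\asymp x^{-\beta}$ and, by \eqref{twosided}, $H(x)\asymp x\ln x$. The threshold $1/2$ comes from square summability, as in Kakutani's theorem on product measures \cite{kak}.

\subsection{The case $\beta>1/2$}

Theorem~\ref{t2} covers $\beta>1$, so let $1/2<\beta\le1$ and fix $0<\eps<2\beta-1$. For $2^j\le b<2^{j+1}$, $j\ge1$, let $x_b$ be the least solution of $\F(x_b)=j^\eps4^{-j}$. Then $(x_b)$ is non--decreasing and $x_b\asymp j/\ln j$. By Lemma~\ref{mix} and Berbee's lemma there are independent copies $(R_n')_{n\in B_b}$ of the blocks which almost surely equal the original blocks for large $b$. Put
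\[
W_b=x_b\vee\max_{n\in B_b}R_n',\qquad \hat W_b=x_b\vee\max_{n\in B_b}\hat R_n.
\]
Let $h^2(\lambda,\nu)=\int(\sqrt{d\lambda}-\sqrt{d\nu})^2$ be the squared Hellinger distance, applied to random variables through their laws. We claim that
\begin{equation}\label{hell}
\sum_bh^2(W_b,\hat W_b)<\infty.
\end{equation}

Fix a large $b$, write $x=x_b$, $t=\F(x)$, $r=|B_b|$, and extend $(R_n)$ to a two--sided stationary sequence. Let $\nu$ have mass $1-rt$ at $x$ and equal $r\,dF$ on $(x,\infty)$. On $(x,\infty)$ the law of $W_b$ is $r(1-g(y))\,dF(y)$, where $g(y)$ is the average over $i\in B_b$ of the conditional probability, given $R_i=y$, that another term of the block exceeds $y$. The mass of $W_b$ at $x$ lies between $1-rt$ and $1$. Since $1-\sqrt{1-u}\le u$ on $[0,1]$,
\[
h^2(W_b,\nu)\le r\int_x^\infty g^2\,dF+(rt)^2.
\]
For $\hat W_b$ the corresponding function is at most $rt$, so $h^2(\hat W_b,\nu)\le2(rt)^2$.

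Increasing $m_0$, we may assume that $\P(M\le m_0)>0$. For $y>x$ we have $g\le\psi+g_1+g_2+g_3$, where $\psi(y)$ accounts for the next term and $g_1(y),g_2(y),g_3(y)$ are the conditional probabilities, given $R_0=y$, of the events
\[
\{R_{-1}>y,\ M_0>m_0\},\qquad\{M_0\le m_0\},\qquad\Big\{\max_{2\le|i|\le r}R_i>x\Big\}.
\]
We bound $g_1$ pointwise and the other two in the mean.

Given $R_{-1}=v$, the variable $R_0$ has, on the event $M_0>m_0$, a density at $y$ comparable with $y^{-\beta}(v-y+1)^{\beta-1}$ for $y-1<v<(y-1)/m_0$, and equal to zero otherwise. As $\beta\le1$, for large $y$ we get
\[
g_1(y)\,dF(y)\le Cy^{-\beta}\F(y)\,dy,\qquad dF(y)\ge cy^{-\beta}\P(y-1<R\le y)\,dy.
\]
By stationarity, upcrossings and downcrossings of $y$ are equally likely. Together with \eqref{nbu} this gives
\begin{align*}
\psi(y)\P(y-1<R\le y)&\ge\P(R_0\le y<R_1)=\P(R_1\le y<R_0)\\
&\ge\P(M\le m_0)\P\big(y<R\le(y-1)/m_0\big)\ge c\F(y).
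\end{align*}
Hence $g_1(y)\le C\psi(y)\le Cx^{-\beta}$ for $F$--almost all $y>x$. Next, by \eqref{nbu},
\[
\int_x^\infty g_2\,dF\le\F\big((x-1)/m_0\big)\le Ctx^{-2}.
\]

Finally, by stationarity,
\[
\int_x^\infty g_3\,dF\le2t\sum_{i=2}^r\P(R_i>x\mid R_0>x).
\]
Let $J$ be a large multiple of $\ln x$. By Lemmas~\ref{mix} and~\ref{tail}, the terms with $i>J$ are at most $t+Cx\rho^i$, and their sum is at most $rt+Cx^{-2}$. Let $2\le i\le J$. By \eqref{nbu}, $\P(R_0>x+J\mid R_0>x)\le x^{-2}$. If $R_0\le x+J$, then $R_i\le2+M_iM_{i-1}(x+2J)$, so $R_i>x$ requires both $M_i$ and $M_{i-1}$ to exceed $1-(2J+2)/x$. This has probability at most $C(J/x)^{2\beta}$. Thus
\[
\int_x^\infty g_3\,dF\le Ct\,(x^{-2\beta}\ln^3x+rt).
\]

Since $g^2\le4(\psi^2+g_1^2+g_2+g_3)$, these estimates and the triangle inequality give
\[
h^2(W_b,\hat W_b)\le Crt\,x^{-2\beta}\ln^3x+C(rt)^2.
\]
The sum of the right--hand side over $2^j\le b<2^{j+1}$ is at most $Cj^{\eps-2\beta}\ln^5j+Cj^{2\eps}2^{-j}$. This proves \eqref{hell}.

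The squared Hellinger distance is subadditive over products, and $h$ dominates the total variation distance. By \eqref{hell}, the total variation distance between the laws of $(W_b)_{b\ge m}$ and $(\hat W_b)_{b\ge m}$ tends to zero as $m\to\infty$. Goldstein's theorem \cite{gold} states that two real random sequences with this property can be coupled so as to coincide almost surely from some index on. Using regular conditional distributions, we extend this to a coupling of $(R_n)$ and $(\hat R_n)$.

Since $\sum_b\sqrt b\,\F(x_b)<\infty$, for large $b$ neither sequence exceeds $x_b$ in the gap preceding $B_b$. As $x_n\uparrow\infty$, it follows that almost surely
\[
x_n\vee R^*_{n^2}=x_n\vee\hat R^*_{n^2}\quad\mbox{for all large }n.
\]
Moreover, $\P(\hat R^*_{4^j}\le x_{2^j})\le\exp(-j^\eps)$ is summable, so $\hat R^*_{n^2}>x_n$ for all large $n$. This proves (a).

\subsection{The case $\beta\le1/2$}

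Choose $u_j$ with $\F(u_j)=4^{-j}$. By Lemma~\ref{tail}, $u_j\le Cj$, so $\psi(u_j)\ge cj^{-1/2}$. Let $I_j$ and $\hat I_j$ be the indicators of $\{R^*_{4^j}\le u_j\}$ and $\{\hat R^*_{4^j}\le u_j\}$. Clearly $\E\hat I_j\le e^{-1}$.

The events $\{R_{2i-1}\vee R_{2i}\le u_j\}$ are decreasing in the independent variables $R_0,M_1,M_2,\dots$, and so they are positively correlated by Harris' inequality. With $t=4^{-j}$, \eqref{pair} gives
\[
\E I_j\ge\big(1-2t+t\psi(u_j)\big)^{1/(2t)}=\exp\big(-1+\tfrac12\psi(u_j)+O(t)\big).
\]
Therefore $\E I_j-\E\hat I_j\ge cj^{-1/2}$ for large $j$.

For $i<j$, omitting the first $2^{i+j}$ terms in the definition of $I_j$ changes it with probability at most $2^{i-j}$. The remaining terms are separated from those defining $I_i$ by at least $2^{i+j-1}$ steps. By Lemma~\ref{mix}, $|\operatorname{Cov}(I_i,I_j)|\le C2^{i-j}$, and the same bound holds for $(\hat I_j)$. Thus, under any coupling,
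\[
S_N=\sum_{j=1}^Nj^{-1/2}(I_j-\hat I_j)
\]
has mean at least $c\ln N-C$ and variance at most $C\ln N$ for $N\ge2$. So $S_N\to\infty$ in probability. On the event that $R^*_{4^j}=\hat R^*_{4^j}$ for all large $j$, the sequence $(S_N)$ is eventually constant. That event must have probability zero, which proves (b).

\section{Remarks}

{\bf1.} For $\operatorname{Beta}(\alpha,\beta)$ multipliers there are three regimes, none of which depends on $\alpha$. If $\beta>1$, the sequence can be made to agree exactly with $(\hat R_n)$ to depth $\lceil(\ln n)^\gamma\rceil$ if and only if $\gamma<\beta-1$. If $1/2<\beta\le1$, the maxima can eventually be matched at all perfect squares but not at all times. If $\beta\le1/2$, they cannot be matched even along the powers of $4$. The extremal index equals $1$ throughout. Vervaat perpetuities, and the Dickman case in particular, lie at the upper edge of the middle regime.

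{\bf2.} Two families with much thinner tails are discussed in \cite{h11,hw}. In the first, $-\ln p_\delta$ is of the order of a negative power of $\delta$, and Theorem~\ref{t2}(a) applies with every $\gamma$. In the second, $-\ln p_\delta\sim\delta e^{1/\delta}$, and \eqref{doub} fails. However, for $q=1$ the bound \eqref{twosided} gives $H(x)\le Ce^{2x}$, and $\E e^{2Z}<\infty$. So Theorem~\ref{t1}(a) still applies.

{\bf3.} Condition \eqref{doub} cannot be dropped from Theorem~\ref{t2}(a). Let $q=1$ and let $Z$ take the values $2,3,\dots$, with $\psi(1)=1$ and $\psi(j+1)=\exp(-1/\psi(j))$. Then $Z$ has all exponential moments. But $\P(Z=j+1)\ge\psi(j)/2$ and $\ell(j+1)=1/\psi(j)$, so $\E\ell(Z)=\infty$. By the last assertion of Lemma~\ref{key}, \eqref{crit} fails. Thus making $M$ stochastically smaller can destroy the agreement.

{\bf4.} Under \eqref{crit}, the numbers of records of $(R_n)$ and of $(\hat R_n)$ up to time $n$ differ by an almost surely bounded amount in the coupling of Theorem~\ref{t1}. Hence R\'enyi's central limit theorem and law of the iterated logarithm for the number of records \cite{renyi} hold for $(R_n)$. If the law of $M$ is also non--singular, then every event determined by the partial maxima from an arbitrarily late time on has the same probability for the two sequences. This covers the upper and lower class tests for $R_n^*$.

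{\bf5.} Our proof shows that, under \eqref{ass}, condition \eqref{D} with $\gamma=0$ is equivalent to \eqref{crit}, and so is necessary as well as sufficient. We have not determined for which singular laws close agreement can be improved to exact agreement, nor found a criterion in the setting of Theorem~\ref{t3} that is valid for all multipliers.

\end{document}
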